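# A Short Proof of Three Calmness Theorems for Linear Bilevel and Pricing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lefebvre, Schmidt, Svensson, and Thürauf identified three cases in which the solution-set mapping of an optimistic bilevel problem is calm at zero under right-hand side perturbations: linear problems without coupling constraints, linear problems in which the upper level is relaxed and the lower level is unperturbed, and pricing problems without coupling constraints in which the upper level is not tightened. We prove all three results by one short argument. The leader's objective is constant on the smallest face of the primal-dual polyhedron that contains a given solution, and a face that is optimal for arbitrarily small admissible perturbations is also optimal at zero. The only sensitivity result we use is Hoffman's error bound. The original boundedness assumption can be replaced by solvability of the unperturbed problem, and the calmness constant depends only on the constraint matrices.

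*2020 Mathematics Subject Classification.* 90C31, 90C26.

*Key words and phrases.* Linear bilevel optimization, Pricing problems, Calmness, Hoffman's error bound.

## 1. Introduction

In a bilevel problem, a leader optimizes while anticipating the optimal reaction of a follower. In practice, the data are inexact and solvers enforce constraints only up to a tolerance. One therefore wants to know that every solution of a slightly perturbed problem is near a solution of the intended one, with an error at most proportional to the perturbation.

For a perturbation $\varepsilon=(\varepsilon^u,\varepsilon^l)\in\mathbb R^m\times\mathbb R^\ell$, consider the optimistic bilevel problem

$$
\begin{aligned}
\min_{x,y}\quad & F(x,y)\\
\text{s.t.}\quad & Ax+By\ge a-\varepsilon^u,\\
& y\in T_{\varepsilon^l}(x):=\arg\min_{y'}\{q(x)^\top y' : Cx+Dy'\ge b-\varepsilon^l\}.
\end{aligned}\tag{1}
$$

Throughout the paper, (1) belongs to one of two classes.

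- In a *linear bilevel problem*, $F(x,y)=c^\top x+d^\top y$ and $q(x)=e$. It has coupling constraints if $B\neq0$.
- In a *pricing problem*, $y=(y_1,y_2)$, $F(x,y)=-x^\top y_1$, $q(x)=(c+x,d)$, $B=0$, and $C=0$.

Let $\mathcal F_\varepsilon$ be the feasible set of (1), let $\mathcal S(\varepsilon)$ be its set of global solutions, and let $\mathcal E:=\{\varepsilon:\mathcal F_\varepsilon\ne\emptyset\}$. Norms are Euclidean, and $\mathbb B$ is the closed unit ball. Given a set $U$ of admissible perturbations, the goal is to find $\kappa,\eta>0$ with

$$
\mathcal S(\varepsilon)\subseteq\mathcal S(0)+\kappa\|\varepsilon\|\,\mathbb B
\qquad\text{for all }\varepsilon\in U\text{ with }\|\varepsilon\|\le\eta. \tag{2}
$$

If (2) holds and $\mathcal S(0)\neq\emptyset$, then $\mathcal S$ is called *calm at $0$ relative to $U$*.

Lefebvre et al. (2026) establish (2) in the three cases of Table 1. They assume that the shared-constraint set

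$$
P_\varepsilon:=\{(x,y): Ax+By\ge a-\varepsilon^u,\ Cx+Dy\ge b-\varepsilon^l\}
$$

is non-empty and bounded for $\varepsilon=0$. Their counterexamples show that the restrictions on $\varepsilon$ cannot be dropped.

**Table 1.** The three cases in which (2) is proved.

| Problem class | Admissible $\varepsilon\in\mathcal E$ | Lefebvre et al. (2026) | This paper |
|---|---|---|---|
| Linear, $B=0$ | all | Theorem 3 | Theorem 2 |
| Linear, any $B$ | $\varepsilon^u\ge0$, $\varepsilon^l=0$ | Theorem 7 | Theorem 3 |
| Pricing | $\varepsilon^u\ge0$, any $\varepsilon^l$ | Theorem 10 | Theorem 4 |

The contribution of this paper is a simpler proof of these three theorems. The original proofs fix the active lower-level constraints, which leaves a linear or bilinear program whose solutions must still be tracked. This takes continuity of the optimal-value function, outer semicontinuity of $\mathcal S$, and a stability result for linear programs. For pricing problems, it also takes a vertex decomposition, an averaging argument, and a bounded choice of multipliers.

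We instead fix *all* active inequalities, including those of the leader and the sign constraints on the follower's multipliers. The objective is constant on the resulting face, so nothing is left to optimize and Hoffman's bound applies directly. Compactness plays no role in this argument. Hence we obtain (2) in all three cases without any assumption on $P_0$, and with a constant $\kappa$ that depends only on $A,B,C,D$. The radius $\eta$ may depend on all the data.

Several ingredients have earlier sources. Applying the bound of Hoffman (1952) to finitely many pieces is how Robinson (1981) proved that polyhedral multifunctions, whose graphs are finite unions of polyhedra, are upper Lipschitz. Lemmas 2 and 3 adapt his idea. The face structure of linear bilevel problems is classical; see Bialas and Karwan (1984) and Benson (1989). Lemma 6 is related to the fact that a quadratic program has only finitely many stationary values; see Luo and Tseng (1992). The approximation step in the proof of Theorem 2 is that of Sugishita and Carvalho (2026, Lemma 3.2), and Lemmas 3 and 4 of Lefebvre et al. (2026) are similar.

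The closest general results are due to Klatte (1985, 2025), who builds on Robinson's theorem. The later paper treats quadratic objectives over polyhedral feasible-set mappings and derives upper Lipschitz continuity of the solution set from upper semicontinuity of the optimal value. This framework contains (1) and offers a second route to calmness, in which the main work lies inside the cited theorem. Robinson's theorem cannot simply be applied to $\mathcal S$ instead, because $\mathcal S$ need not be polyhedral for pricing problems (Example 5). One needs an auxiliary polyhedral map, such as the stationary points of the leader's problem on each piece, and must then single out the global minimizers. The proof below avoids this detour. It uses neither optimality conditions nor an optimal-value function for the leader.

Section 2 reduces (2) to two elementary conditions. Sections 3, 4, and 5 verify them for the three rows of Table 1, and Section 6 concludes. Appendix A contains a proof of Hoffman's bound, so the paper relies only on textbook facts about polyhedra, duality, and optimality conditions.

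## 2. Preliminaries

We write $u_+$ for the componentwise positive part of a vector $u$.

**Theorem 1** (Hoffman 1952)**.** *For every matrix $M$ there is a constant $H>0$ with the following property. If the system $Mw\ge r$ is solvable, then for every $z$ it has a solution $w$ with $\|w-z\|\le H\|(r-Mz)_+\|$.*

The first lemma is a weak form of a classical fact on linear programs; compare Schrijver (1986, Theorem 10.5).

**Lemma 1.** *Let $y$ solve $\min\{g^\top w: Dw\ge r\}$. Suppose that $r_k\to r$ and that each system $Dw\ge r_k$ is solvable. Then there are solutions $y_k$ of $\min\{g^\top w:Dw\ge r_k\}$ with $y_k\to y$.*

*Proof.* By strong duality, there is $\lambda\ge0$ with $D^\top\lambda=g$ and $\lambda^\top r=g^\top y$. By weak duality, the value $\varphi_k$ of the $k$th problem is at least $\lambda^\top r_k$, so it is finite and attained. The optimal solutions are thus described by the solvable system $Dw\ge r_k$, $g^\top w\le\varphi_k$, whose matrix does not depend on $k$. The violation of this system at $y$ tends to zero because

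$$
r_k-Dy\le r_k-r\qquad\text{and}\qquad g^\top y-\varphi_k\le\lambda^\top(r-r_k).
$$

Theorem 1 gives the claim. □

Next, we split the feasible set into pieces. By linear programming duality, $(x,y)\in\mathcal F_\varepsilon$ if and only if there is a multiplier $\lambda\in\mathbb R^\ell$ such that $z=(x,y,\lambda)$ satisfies the linear system

$$
Ax+By\ge a-\varepsilon^u,\qquad Cx+Dy\ge b-\varepsilon^l,\qquad \lambda\ge0,\qquad D^\top\lambda=q(x) \tag{3}
$$

and, for each $i$, the $i$th lower-level inequality or the inequality $\lambda_i\ge0$ is active.

A *pattern* is a subset $I$ of the $m+2\ell$ inequalities in (3) that contains at least one member of each of these $\ell$ pairs. Let $Q_I(\varepsilon)$ be the face of the polyhedron (3) on which all inequalities in $I$ hold with equality. Let $G_I(\varepsilon)$ be its projection onto the $(x,y)$-space. There are finitely many patterns, and

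$$
\mathcal F_\varepsilon=\bigcup_{I\text{ pattern}}G_I(\varepsilon). \tag{4}
$$

Given $(x,y)\in\mathcal F_\varepsilon$ with a multiplier $\lambda$, the set $I$ of *all* inequalities active at $z=(x,y,\lambda)$ is a pattern. We call it the *active pattern* of $z$. For this pattern,

$$
z+h\in Q_I(\varepsilon)\quad\Longrightarrow\quad z+th\in Q_I(\varepsilon)\ \text{ for all }t\in\mathbb R\text{ with }|t|\text{ small}. \tag{5}
$$

Indeed, the equations defining $Q_I(\varepsilon)$ hold at $z+th$ for every $t$, and all remaining inequalities are strict at $z$.

**Lemma 2.** *In each of the two problem classes, there is $\kappa>0$, depending only on $A,B,C,D$, such that the following holds for every pattern $I$.*

*(i) The set $\{\varepsilon:G_I(\varepsilon)\ne\emptyset\}$ is closed.*

*(ii) If $p\in G_I(\varepsilon)$ and $G_I(\varepsilon')\ne\emptyset$, then some $p'\in G_I(\varepsilon')$ satisfies $\|p-p'\|\le\kappa\|\varepsilon-\varepsilon'\|$.*

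*Proof.* The set in (i) is a projection of the polyhedron $\{(\varepsilon,z):z\in Q_I(\varepsilon)\}$ and is therefore a polyhedron.

For (ii), write each equation defining $Q_I(\varepsilon')$ as two inequalities. The matrix of the resulting system is determined by $I$ and $A,B,C,D$. Choose $z\in Q_I(\varepsilon)$ that projects to $p$. Its violation of this system has norm at most $\|\varepsilon-\varepsilon'\|$. Apply Theorem 1 and project, taking for $\kappa$ the largest of the finitely many Hoffman constants. □

Call a pattern $I$ *optimal for $\varepsilon$* if $\emptyset\ne G_I(\varepsilon)\subseteq\mathcal S(\varepsilon)$. The next lemma is the common part of the three proofs.

**Lemma 3.** *Let $U\subseteq\mathcal E$ satisfy the following two conditions.*

*(C1) If $\varepsilon\in U$ and $p\in\mathcal S(\varepsilon)$, then $p\in G_I(\varepsilon)$ for a pattern $I$ that is optimal for $\varepsilon$.*

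*(C2) If $\bar p\in\mathcal F_0$ and $U\ni\varepsilon_k\to0$, then there are $\bar p_k\in\mathcal F_{\varepsilon_k}$ with $\bar p_k\to\bar p$.*

*Then (2) holds for some $\eta>0$ and the constant $\kappa$ of Lemma 2.*

*Proof.* Suppose that a pattern $I$ is optimal for each member of a sequence $U\ni\varepsilon_k\to0$. We claim that $I$ is optimal for $0$. By Lemma 2(i), $G_I(0)\neq\emptyset$. Take any $p\in G_I(0)$ and any $\bar p\in\mathcal F_0$. Lemma 2(ii) gives points $p_k\in G_I(\varepsilon_k)\subseteq\mathcal S(\varepsilon_k)$ with $p_k\to p$, and (C2) gives points $\bar p_k\in\mathcal F_{\varepsilon_k}$ with $\bar p_k\to\bar p$. From $F(p_k)\le F(\bar p_k)$ we obtain $F(p)\le F(\bar p)$. Since $p\in\mathcal F_0$ by (4), this shows $p\in\mathcal S(0)$ and proves the claim.

Thus a pattern that is not optimal for $0$ is not optimal for any sufficiently small $\varepsilon\in U$. As there are finitely many patterns, there is $\eta>0$ such that every pattern that is optimal for some $\varepsilon\in U$ with $\|\varepsilon\|\le\eta$ is also optimal for $0$.

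For such an $\varepsilon$ and $p\in\mathcal S(\varepsilon)$, choose $I$ by (C1). Then $\emptyset\ne G_I(0)\subseteq\mathcal S(0)$, and Lemma 2(ii) yields a point of $G_I(0)$ within distance $\kappa\|\varepsilon\|$ of $p$. □

Boundedness is used only to ensure that the unperturbed problem has a solution.

**Lemma 4.** *Let $P_0$ be non-empty and bounded. If $B=0$ or $\mathcal F_0\ne\emptyset$, then $\mathcal S(0)\ne\emptyset$.*

*Proof.* If $B=0$ and $(x,y)\in P_0$, then the follower's feasible set at $x$ is $\{y':(x,y')\in P_0\}$. It is non-empty and compact, so the follower has an optimal response. Hence $\mathcal F_0\ne\emptyset$ in both cases. By (4), $\mathcal F_0$ is a finite union of polyhedra contained in $P_0$. It is therefore compact, and $F$ attains its minimum on it. □

## 3. Linear Bilevel Problems without Coupling Constraints

The first condition holds whether or not coupling constraints are present.

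**Lemma 5.** *For a linear bilevel problem, (C1) holds for every $U\subseteq\mathcal E$.*

*Proof.* Let $(x,y)\in\mathcal S(\varepsilon)$, choose a multiplier $\lambda$, and let $I$ be the active pattern of $z=(x,y,\lambda)$. Take any point $z+h\in Q_I(\varepsilon)$ and write $h=(h_x,h_y,h_\lambda)$. By (4) and (5), the affine function $t\mapsto F(x+th_x,y+th_y)$ has a local minimum at $0$, so it is constant. Setting $t=1$ shows that every point of $G_I(\varepsilon)$ has the optimal value $F(x,y)$. Hence $(x,y)\in G_I(\varepsilon)\subseteq\mathcal S(\varepsilon)$. □

**Theorem 2.** *For a linear bilevel problem with $B=0$, estimate (2) holds for $U=\mathcal E$, with $\kappa$ as in Lemma 2. Thus $\mathcal S$ is calm at $0$ relative to $\mathcal E$ if $\mathcal S(0)\ne\emptyset$, and in particular if $P_0$ is non-empty and bounded.*

*Proof.* By Lemmas 3–5, it suffices to check (C2). Let $(x,y)\in\mathcal F_0$ and $\mathcal E\ni\varepsilon_k\to0$. Since $P_{\varepsilon_k}\ne\emptyset$, Theorem 1 gives points $(x_k,w_k)\in P_{\varepsilon_k}$ that converge to $(x,y)$. Apply Lemma 1 with

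$$
g=e,\qquad r=b-Cx,\qquad r_k=b-\varepsilon_k^l-Cx_k,
$$

which is possible because $Dw_k\ge r_k$. We obtain $y_k\in T_{\varepsilon_k^l}(x_k)$ with $y_k\to y$. As $B=0$, replacing $w_k$ by $y_k$ does not affect the upper-level constraints. Hence $(x_k,y_k)\in\mathcal F_{\varepsilon_k}$. □

## 4. Linear Bilevel Problems with Coupling Constraints

If $B\neq0$, the last step of the preceding proof may fail. For upper-level relaxations, however, no approximation is needed.

**Theorem 3.** *For a linear bilevel problem with arbitrary $B$, estimate (2) holds for $U=\{\varepsilon\in\mathcal E:\varepsilon^u\ge0,\ \varepsilon^l=0\}$, with $\kappa$ as in Lemma 2. Thus $\mathcal S$ is calm at $0$ relative to $U$ if $\mathcal S(0)\ne\emptyset$, and in particular if $P_0$ is bounded and $\mathcal F_0\ne\emptyset$.*

*Proof.* For $\varepsilon\in U$ we have $\mathcal F_0\subseteq\mathcal F_\varepsilon$, so (C2) holds with $\bar p_k=\bar p$. Apply Lemmas 3–5. □

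**Remark 1.** Lefebvre et al. (2026) treat $\mathcal F_0\neq\emptyset$ as a consequence of their assumption on $P_0$. With coupling constraints, it is a separate requirement. For instance, let the leader's constraints be $0\le x\le1$ and $y\ge1$, and let the follower minimize $y$ over $[0,1]$. Then $P_0=[0,1]\times\{1\}$, but $\mathcal F_0=\emptyset$. This affects only the clause $\mathcal S(0)\ne\emptyset$ in the definition of calmness. The estimate spelled out in their Theorem 7 is (2), which Theorem 3 gives without this requirement.

## 5. Pricing Problems

The leader's objective is now bilinear. It is still constant on the face given by the active pattern of a solution, because $x$ and $y$ can be moved independently.

**Lemma 6.** *For a pricing problem, (C1) holds for every $U\subseteq\mathcal E$.*

*Proof.* Let $(x,y)\in\mathcal S(\varepsilon)$, choose a multiplier $\lambda$, and let $I$ be the active pattern of $z=(x,y,\lambda)$. Take any point $z+h\in Q_I(\varepsilon)$. By (5), both $z+sh$ and $z+th$ lie in $Q_I(\varepsilon)$ if $|s|$ and $|t|$ are small. Since $B=0$ and $C=0$, each constraint of $Q_I(\varepsilon)$ involves only $(x,\lambda)$ or only $y$. Therefore

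$$
(x+sh_x,\ y+th_y,\ \lambda+sh_\lambda)\in Q_I(\varepsilon).
$$

By bilinearity, there are numbers $\alpha,\beta,\gamma$ such that, for all real $s$ and $t$,

$$
F(x+sh_x,y+th_y)-F(x,y)=\alpha s+\beta t+\gamma st.
$$

By (4) and the optimality of $(x,y)$, this expression is nonnegative near $(s,t)=(0,0)$. Taking $t=0$ gives $\alpha=0$, taking $s=0$ gives $\beta=0$, and then taking $t=\pm s$ gives $\gamma=0$. Setting $s=t=1$ shows that every point of $G_I(\varepsilon)$ has the optimal value $F(x,y)$. Hence $(x,y)\in G_I(\varepsilon)\subseteq\mathcal S(\varepsilon)$. □

**Theorem 4.** *For a pricing problem, estimate (2) holds for $U=\{\varepsilon\in\mathcal E:\varepsilon^u\ge0\}$, with $\kappa$ as in Lemma 2. Thus $\mathcal S$ is calm at $0$ relative to $U$ if $\mathcal S(0)\ne\emptyset$, and in particular if $P_0$ is non-empty and bounded.*

*Proof.* By Lemmas 3, 4, and 6, it suffices to check (C2). Let $(x,y)\in\mathcal F_0$ and $U\ni\varepsilon_k\to0$. Each system $Dw\ge b-\varepsilon_k^l$ is solvable because $\varepsilon_k\in\mathcal E$ and $C=0$. Lemma 1 with $g=q(x)$, $r=b$, and $r_k=b-\varepsilon_k^l$ gives $y_k\in T_{\varepsilon_k^l}(x)$ with $y_k\to y$. Since $Ax\ge a\ge a-\varepsilon_k^u$, we have $(x,y_k)\in\mathcal F_{\varepsilon_k}$. □

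This completes the proofs. The following example justifies the statement in the introduction that $\mathcal S$ need not be polyhedral.

**Example 5.** For perturbations $\delta,\theta\in[0,1/2]$, consider the pricing problem

$$
\begin{aligned}
\min_{x,y}\quad&-xy_1\\
\text{s.t.}\quad&1\le x\le2+\delta,\\
&y\in\arg\min_{y'}\{xy_1'+y_2' : y_1'+y_2'=2,\ 1-\theta\le y_1'\le2\}.
\end{aligned}
$$

At $x=1$ the follower is indifferent, and the leader earns $2$ with $y=(2,0)$. For $x>1$ the follower chooses $y_1=1-\theta$, so the best revenue in this range is $(2+\delta)(1-\theta)$. Hence $(x,y_1,y_2)=(1,2,0)$ is optimal exactly if $(2+\delta)(1-\theta)\le2$. This parameter region is bounded by an arc of a hyperbola through the origin. The graph of $\mathcal S$ is therefore not a finite union of polyhedra, even near $\varepsilon=0$.

## 6. Conclusion

The three calmness theorems of Lefebvre et al. (2026) follow from two facts. First, every solution lies on a primal-dual face that consists entirely of solutions. Second, for the perturbations in Table 1, every feasible point of the unperturbed problem is a limit of feasible points of the perturbed problems. The second fact makes optimality of a face pass to the limit, and Hoffman's bound then gives the linear rate. The restrictions on the perturbations enter only through this second fact, and boundedness serves only to guarantee that a solution exists.

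## Appendix A. Hoffman's Error Bound

The following projection argument is standard.

*Proof of Theorem 1.* The case $M=0$ is trivial. Otherwise, choose $\sigma>0$ such that $\|M_J^\top\mu\|\ge\sigma\|\mu\|$ for all $\mu$ and for each of the finitely many submatrices $M_J$ formed by linearly independent rows of $M$.

Let $w$ be the solution of $Mw\ge r$ nearest to $z$. We may assume $w\ne z$. By the optimality conditions for this projection, $w-z$ is a nonnegative combination of rows of $M$ that are active at $w$. By Carathéodory's theorem for cones, these rows can be chosen linearly independent. Thus $w-z=M_J^\top\mu$ with $\mu\ge0$ and $M_Jw=r_J$, and

$$
\|w-z\|^2=\mu^\top(r-Mz)_J\le\|\mu\|\,\|(r-Mz)_+\|\le\sigma^{-1}\|w-z\|\,\|(r-Mz)_+\|.
$$

The theorem follows with $H=1/\sigma$. □
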